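# Sudoku Latin Square Sampling and Simple Stratified Sampling in the Diffusion Limit

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what becomes of the two stratified schemes compared by El Haddad, El Maalouf, Lécot and L'Ecuyer when the simulated Markov chain approximates a diffusion and the time step is small. The diffusion is one-dimensional and uniformly elliptic, and its coefficients are bounded together with all their derivatives. It is replaced by an Euler chain with bounded innovations, and $N=p^2$ copies are run for $n\ge N^{3/2+\varepsilon}$ steps to estimate the distribution function $F$ at a fixed time. For a fixed initial state, we prove that simple stratified sampling has a variance equivalent to $F(1-F)N^{-1/2}$, which is that of standard Monte Carlo with only $\sqrt N$ paths. For Sudoku Latin square sampling, started from a fixed state or from the quantiles of any initial law, we prove a central limit theorem and show that the variance is $(1/12+\kappa_p\Lambda+o(1))N^{-3/2}$. The constant $1/12$ is the same for all these diffusions and all levels. The number $\Lambda$ is positive, and the bounded factor $\kappa_p$ vanishes exactly when the innovation is discrete with probabilities that are multiples of $1/p$. We also find the covariance between two levels, which contains a term quasi-periodic in $p$.

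## 1 Introduction

A common way to estimate the law of a diffusion at time $T$ is to replace the process by a Markov chain with $n$ steps and to simulate $N$ copies of this chain. With standard Monte Carlo (MC) the copies are independent. The variance is then of order $N^{-1}$, however large $n$ may be.

Better rates are obtained by sorting the copies after each step and driving them with evenly spread points. This was done with quasi-random points for the heat equation in [17], and for Markov chains in [15]. For the randomized version, *Array-RQMC*, a variance bound $\mathcal O(N^{-3/2})$ was proved in [16] for scalar chains and stratified points. Other results for a fixed number of steps are found in [2, 4, 5, 9]. Convergence uniformly in time was proved in [8] for sequential quasi-Monte Carlo in a fixed linear Gaussian filtering model. For a different method, lattice rules on path space, an error bound $\mathcal O(N^{-1+\varepsilon})$ uniform in the time step is given in [18], for smooth costs and a constant diffusion coefficient.

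El Haddad, El Maalouf, Lécot and L'Ecuyer [3] compared two sorted schemes with $N=p^2$ copies: *simple stratified sampling* (SSS) and *Sudoku Latin square sampling* (SLSS). Their SSS selects the states with replacement, unlike the scheme of [16]. Their Sudoku points are built from only two permutations of $p$ symbols, a construction known in computer graphics as correlated multi-jittered sampling [14]. For a random walk, their variance bounds are $\mathcal O(nN^{-3/2})$ for both schemes, with a larger constant for SLSS. Yet SLSS was much better in their experiments. They also noticed, in a diffusion example, that its performance oscillates with $p$ and is best when $p$ is a multiple of 20.

Our purpose is to determine the actual errors of these two schemes when the time step is small. We work under the hypotheses of Sect. 2, in the range $n\ge N^{3/2+\varepsilon}$, where the bounds of [3] give no information. For a fixed initial state, the variances of the estimators of $F(h)=\mathbb P(X_T\le h)$ turn out to be equivalent to

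$$\frac{F(h)(1-F(h))}{N^{1/2}}\ \ \text{(SSS)},\qquad \frac{F(h)(1-F(h))}{N}\ \ \text{(MC)},\qquad \frac{\frac1{12}+\kappa_p\Lambda(h,h)}{N^{3/2}}\ \ \text{(SLSS)}.$$

So the two stratified schemes differ by a factor of order $N$, and they lie on opposite sides of MC. The factor $\kappa_p$ is arithmetic. In the example of [3], the multiples of 10 at which it vanishes are precisely the multiples of 20. We know of no earlier exact variance asymptotics for a sorted scheme in a diffusion limit.

Related phenomena are known elsewhere. Multinomial resampling is unstable in particle filters when the time step vanishes [1]. Random displacements that conserve the center of mass suppress density fluctuations [11]. Fractional parts govern the limiting variance of stratified resampling [6]. Our proofs use the backward-equation method for Euler schemes [21], the variance formula for permutation statistics [12], and the covariance calculation for Latin samples [20].

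Section 2 defines the chain and the three schemes. The results are stated in Sect. 3 and evaluated on examples in Sect. 4. The longer proofs are collected in Sect. 5, and Sect. 6 discusses what remains open.

## 2 Monte Carlo Simulations of a Diffusion

Let $b$ and $\sigma$ be smooth functions on $\mathbb R$, bounded together with all their derivatives, with $\inf\sigma>0$. Fix $T>0$ and consider

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,d\beta_t,$$

where $\beta$ is a Brownian motion independent of $X_0$. We write $F_t$ for the distribution function of $X_t$, $\rho_t$ for its density when $t>0$, and $F:=F_T$.

Let $I:=(0,1]$, and let $\xi:I\to\mathbb R$ be bounded and nondecreasing, with $\int\xi=0$ and $\int\xi^2=1$. Put $\Delta:=T/n$ and $t_k:=k\Delta$. The Euler chain moves from $x$ to $\varphi(x,U)$, where $U\sim\mathcal U(I)$ and

$$\varphi(x,v):=x+b(x)\Delta+\sigma(x)\sqrt\Delta\,\xi(v).$$

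Its kernel is denoted by $P$. Lattice random walks with bounded steps are special cases. We take $N=p^2$ with $p\ge2$, fix $\varepsilon\in(0,1]$, and assume throughout that

$$n\ge N^{3/2+\varepsilon}=p^{3+2\varepsilon}.\tag{1}$$

At step $k$ the $N$ states are sorted and cut into $p$ consecutive *blocks*. For $i,m\in\{1,\dots,p\}$, the state of rank $(i-1)p+m$ is written $Y^k_{i,m}$; it belongs to block $i$. Let $\hat\mu_k$ be the empirical measure of the states, $s_h$ the indicator of $(-\infty,h]$, and $N_k(h):=N\hat\mu_ks_h$.

The initial states are deterministic and satisfy

$$\sup_x|N_0(x)-NF_0(x)|=o(N^{1/4})\qquad(N\to\infty).\tag{2}$$

The quantiles of $F_0$ have this property. If $F_0$ has a bounded density, (1) allows them to be rounded to a lattice of mesh $\mathcal O(\sqrt\Delta)$. We speak of a *fixed initial state* when $X_0$ and all the initial states equal some $x_0$.

Each step uses fresh random variables, and $\mathcal F_k$ denotes the history up to step $k$. The three schemes below satisfy $\mathbb E[\hat\mu_{k+1}\mid\mathcal F_k]=\hat\mu_kP$, so they have the same mean $\mu_k:=\hat\mu_0P^k$.

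### 2.1 Standard Monte Carlo

The new states are $\varphi(Y^k_{i,m},U_{i,m})$, with independent $U_{i,m}\sim\mathcal U(I)$.

### 2.2 Simple Stratified Sampling

For each pair $(i,j)$, draw a *parent* uniformly among the $p$ states of block $i$, and draw $U_{i,j}$ uniformly in $((j-1)/p,j/p]$. All these draws are independent. The new states are the *children* $\tilde Y^{k+1}_{i,j}:=\varphi(\text{parent},U_{i,j})$. This is the scheme of [3, Sect. 2.2].

### 2.3 Sudoku Latin Square Sampling

Let $\pi_1,\pi_2$ be uniform permutations of $\{1,\dots,p\}$ and let $\omega_{i,m}\sim\mathcal U(I)$, all independent. The new states are $\varphi(Y^k_{i,m},U_{i,m})$, where

$$U_{i,m}:=\frac{\pi_1(m)-1+V_{i,m}}p,\qquad V_{i,m}:=\frac{\pi_2(i)-1+\omega_{i,m}}p.\tag{3}$$

This is the scheme of [3, Sect. 2.3], with the points indexed by the rank of the state that they move. In the notation of that paper, $\pi_1=\sigma_1^{-1}$ and $\pi_2=\sigma_2$.

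## 3 Convergence Analysis

The letter $C$ denotes positive constants that may depend on $b,\sigma,\xi,T,\varepsilon$, but not on $n$ or $p$. We write $TV(f)$ for the total variation of $f$, $\{y\}$ for the fractional part of $y$, and $\gamma_\tau(y):=\exp(-y^2/(C\tau))$. The norm and inner product of $L^2(I)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, while $\|Z\|_2:=(\mathbb EZ^2)^{1/2}$.

We use the following classical facts [7, Chaps. 1, 2 and 9]. The diffusion has a smooth positive transition density $q_\tau(x,y)$, and for each fixed $r\ge0$,

$$|\partial_x^rq_\tau(x,y)|+|\partial_y^rq_\tau(x,y)|\le C\tau^{-(r+1)/2}\gamma_\tau(x-y),\qquad0<\tau\le T+1.$$

In particular $0<\rho_t\le Ct^{-1/2}$, and $\rho_t(x)$, $\rho_t'(x)$ are continuous on $(0,T]\times\mathbb R$. The function

$$u^h(\tau,x):=\mathbb P(X_\tau\le h\mid X_0=x)$$

solves $\partial_\tau u=b\,\partial_xu+\frac12\sigma^2\partial_x^2u$. Integrating the bounds on $q_\tau$ over the half-line with endpoint $h$ that does not contain $x$, and using $\int q_\tau\,dy=1$, we get

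$$|u^h(\tau,x)-s_h(x)|\le C\gamma_\tau(x-h),\qquad|\partial_x^ru^h(\tau,x)|\le C\tau^{-r/2}\gamma_\tau(x-h)\quad(1\le r\le4).\tag{4}$$

We set $a^h:=\sigma\,\partial_xu^h$ and $\tilde a^h:=\frac12\sigma^2\partial_x^2u^h$.

### 3.1 Standard Monte Carlo

The first lemma compares a single chain with the diffusion. It serves for all three schemes.

**Lemma 1.** *Let $0<\delta\le1/2$ and $\eta:=\delta\log(1/\delta)$.*

1. *For any initial law and $0<t\le T$,*
$$u^{h-\eta}(\delta^2,\cdot)-C\delta\le s_h\le u^{h+\eta}(\delta^2,\cdot)+C\delta,\qquad|F_{t+\delta^2}(h\pm\eta)-F_t(h)|\le C\eta t^{-1/2}.$$
2. *For $2\Delta\le\tau\le T+1$,*
$$u^h(\tau-\Delta,\varphi(x,v))-u^h(\tau,x)=\sqrt\Delta\,a^h(\tau,x)\xi(v)+\Delta\,\tilde a^h(\tau,x)(\xi(v)^2-1)+\mathcal O\big((\Delta/\tau)^{3/2}\gamma_\tau(x-h)\big).$$
3. *For large $n$ and $1\le k\le n$, we have $\sup_{x,h}|P^ks_h(x)-u^h(t_k,x)|\le Ct_k^{-1/2}n^{-1/4}\log n$.*

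*Proof.*

1. The first inequalities follow from (4), since $\gamma_{\delta^2}(\eta)\le C\delta$. As $F_{t+\delta^2}(h)=\mathbb Eu^h(\delta^2,X_t)$, they place $F_{t+\delta^2}(h\pm\eta)$ between $F_t(h-2\eta)-C\delta$ and $F_t(h+2\eta)+C\delta$. Now use $\rho_t\le Ct^{-1/2}$.

2. Apply Taylor's formula and the equation for $u^h$. The intermediate times are in $[\tau/2,\tau]$ and the intermediate points are within $C\sqrt\tau$ of $x$, so (4) bounds the remainder.

3. Take $\delta=n^{-1/4}$. Integrating item 2 in $v$ and telescoping gives $|P^ku^h(\delta^2,\cdot)-u^h(t_k+\delta^2,\cdot)|\le C\sqrt\Delta/\delta$. Conclude with item 1 for $X_0=x$. $\square$

For a fixed initial state, item 3 shows that standard MC satisfies $N\operatorname{Var}(\hat\mu_ns_h)\to F(h)(1-F(h))$ as $n\to\infty$.

### 3.2 Simple Stratified Sampling

We measure the spread of a function $g$ inside the blocks by

$$W_k[g]:=\sum_i\sum_{m,m'}\big(g(Y^k_{i,m})-g(Y^k_{i,m'})\big)^2.$$

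Let $\tilde W_k[g]$ be the same sum for the unsorted array $(\tilde Y^k_{i,j})$, and let $J_k[g]:=\tilde W_k[g]-W_k[g]$.

**Lemma 2.** *For SSS with a fixed initial state and $1\le K\le n$, the following holds.*

1. *For bounded measurable $f$,*
$$\operatorname{Var}(\hat\mu_Kf)=\frac{\operatorname{Var}_{\mu_K}(f)}p-\frac1{2N^2}\,\mathbb E\Big[W_K[f]+\sum_{k=1}^KJ_k[P^{K-k}f]\Big].$$
2. *If $g$ is monotone, then $J_k[g]\ge0$. If $g$ is Lipschitz, then $|J_k[g]|\le\operatorname{Lip}(g)^2J_k[\mathrm{id}]$.*
3. *For large $n$, we have $\mathbb E\big[W_K[\mathrm{id}]+\sum_{k=1}^nJ_k[\mathrm{id}]\big]\le Cn^{-\varepsilon/10}N^2/p$.*

The proof, in Sect. 5.1, shows that two states of the same block are at root mean square distance $\mathcal O(\sqrt{p\Delta})$. Thus the $N$ copies gather into $p$ clusters.

**Proposition 1.** *For SSS with a fixed initial state and any $h\in\mathbb R$,*

$$N^{1/2}\operatorname{Var}(\hat\mu_ns_h)\longrightarrow F(h)(1-F(h))$$

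*as $n\to\infty$ under (1). The number $N$ may be fixed or may grow with $n$.*

*Proof.* For large $n$ the derivative $\partial_x\varphi$ is positive, and its mean over $v$ is at most $1+C\Delta$. So $P$ preserves monotonicity, and $\operatorname{Lip}(P^kg)\le C\operatorname{Lip}(g)$ for $k\le n$. Items 1 and 2 of Lemma 2 give $p\operatorname{Var}(\hat\mu_ns_h)\le\operatorname{Var}_{\mu_n}(s_h)$, and this tends to $F(h)(1-F(h))$ by Lemma 1.

For the lower bound, fix $\tau\in(0,T)$, and put $K:=n-\lfloor\tau/\Delta\rfloor$ and $g:=u^h(T-t_K,\cdot)$. Conditioning on $\mathcal F_K$ gives

$$\operatorname{Var}(\hat\mu_ns_h)\ge\operatorname{Var}(\hat\mu_KP^{n-K}s_h).$$

Since $p\le n^{1/3}$, Lemma 1 gives $\|P^{n-K}s_h-g\|_\infty=o(p^{-1/2})$. Since $\operatorname{Lip}(g)$ stays bounded, Lemma 2 gives $p\operatorname{Var}(\hat\mu_Kg)=\operatorname{Var}_{\mu_K}(g)+o(1)$. Moreover, $g\to u^h(\tau,\cdot)$ uniformly, and $\mu_K$ converges weakly to the law of $X_{T-\tau}$. Hence

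$$\liminf p\operatorname{Var}(\hat\mu_ns_h)\ge\operatorname{Var}\big(u^h(\tau,X_{T-\tau})\big).$$

As $\tau\to0$, the bounded martingale $u^h(\tau,X_{T-\tau})$ converges to $s_h(X_T)$, and the result follows. $\square$

### 3.3 Sudoku Latin Square Sampling

Let $\psi(y):=\{y\}-\frac12$ and $B(y):=\{y\}^2-\{y\}+\frac16$. For a function $\zeta$ of bounded variation on $I$ with $\int\zeta=0$, put

$$\zeta^*(v):=\sum_{j=1}^p\zeta\Big(\frac{j-1+v}p\Big),\qquad\kappa_p(\zeta):=\|\zeta^*\|^2.$$

Since $\int\zeta^*=0$ and $TV(\zeta^*)\le TV(\zeta)$, we have $\kappa_p(\zeta)\le TV(\zeta)^2$. We write $\kappa_p:=\kappa_p(\xi)$.

**Lemma 3.** *Let $f,g$ be $C^1$ functions of bounded variation that vanish at $\pm\infty$. With the points (3), define*

$$L(f):=\sum_{i,m}f(Y^k_{i,m})\,\zeta(U_{i,m}),\qquad\hat H_f(v):=\int_{\mathbb R}f'(x)\,\psi\Big(\frac{N_k(x)}p-v\Big)dx.$$

*The following holds conditionally on $\mathcal F_k$, with constants depending only on $TV(\zeta)$.*

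1. *$L(f)$ is centered, and $|L(f)|\le Cp\,TV(f)$.*
2. *We have*
$$\mathbb E[L(f)L(g)]=p\|\zeta\|^2\langle\hat H_f,\hat H_g\rangle+p\,\kappa_p(\zeta)\operatorname{Cov}_{\hat\mu_k}(f,g)+\mathcal O\big(\sqrt p\,TV(f)TV(g)\big).$$
*In particular, $\mathbb E[L(f)^2]\le Cp\,TV(f)^2$.*

To state the main result, let $\lambda(h):=\sigma(h)\rho_T(h)$ and

$$\Lambda(h,h'):=\int_0^T\operatorname{Cov}\big(a^h(T-t,X_t),\,a^{h'}(T-t,X_t)\big)\,dt.$$

By (4) the integrand is $\mathcal O((T-t)^{-1/2})$, so $\Lambda$ is finite and continuous. Also $\Lambda(h,h)>0$, because $a^h(\tau,\cdot)$ is not constant and $\rho_t>0$. Define

$$\Gamma_p(h,h'):=\frac{\lambda(h)\lambda(h')}{\lambda(h)^2+\lambda(h')^2}\,B\big(pF(h)-pF(h')\big)+\kappa_p\,\Lambda(h,h').\tag{5}$$

**Proposition 2.** *For SLSS, let $\mathcal E(h):=N^{3/4}(\hat\mu_ns_h-F(h))$, and let $N\to\infty$ under (1) and (2).*

1. *Uniformly for $h,h'$ in a compact set, $\mathbb E[\mathcal E(h)]=o(1)$ and $\mathbb E[\mathcal E(h)\mathcal E(h')]=\Gamma_p(h,h')+o(1)$. In particular,*
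$$\operatorname{Var}(\hat\mu_ns_h)=\Big(\frac1{12}+\kappa_p\Lambda(h,h)+o(1)\Big)N^{-3/2}.$$
2. *Let $h_1,\dots,h_d$ be bounded levels, possibly depending on $p$. Along any subsequence on which the matrix $(\Gamma_p(h_i,h_j))$ converges, the vector $(\mathcal E(h_i))$ converges in law to the centered Gaussian vector with the limiting covariance.*

Lemma 3 and Proposition 2 are proved in Sects. 5.2 and 5.3.

*Remark 1.* Each term of $\xi^*$ is nondecreasing. Therefore $\kappa_p=0$ if and only if $\xi$ is constant on every interval $((j-1)/p,j/p)$. This means that $\xi(U)$ takes finitely many values, with probabilities that are multiples of $1/p$.

*Remark 2.* The exponent $3/2$ in (1) cannot be lowered in Proposition 2. For the simple random walk started at 0, the function $h\mapsto\hat\mu_ns_h$ is constant on intervals of length $2\sqrt\Delta$. On such an interval near 0, $\mathcal E$ varies by a deterministic amount of order $N^{3/4}n^{-1/2}$.

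## 4 Examples

We evaluate (5) in three cases. The values below come from the formula, not from simulations.

### 4.1 The Simple Random Walk

Take $b=0$, $\sigma=1$, $T=1$, $X_0=0$ and $\xi=\pm1$. Then $\kappa_p=0$ for even $p$ and $\kappa_p=1$ for odd $p$. Let $\Phi$ be the standard normal distribution function. Itô's isometry and the identity $\mathbb Ea^h(1-t,X_t)=-\Phi'(h)$ give

$$\Lambda(h,h)=\Phi(h)(1-\Phi(h))-\Phi'(h)^2.$$

So for SLSS, $N^{3/2}\operatorname{Var}(\hat\mu_ns_0)$ tends to $1/12\approx0.083$ along even $p$, and to $1/3-1/(2\pi)\approx0.174$ along odd $p$.

### 4.2 The Heat Equation

In [3, Sect. 4.3], $b=0$, $\sigma=\sqrt2$, $T=1$, and $X_0$ is uniform on $[-1/2,1/2]$. The step probabilities are $1/4,1/2,1/4$, and we keep them as the mesh is refined. Then $\xi$ takes the values $-\sqrt2,0,\sqrt2$, and

$$\kappa_p=0,\ 1,\ 2,\ 1\qquad\text{for}\qquad p\equiv0,\ 1,\ 2,\ 3\pmod4.$$

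The quantity to be estimated is $\alpha:=F(1/2)-F(-1/2)\approx0.2709$. By symmetry, $\lambda(1/2)=\lambda(-1/2)$ and $(a^{1/2}-a^{-1/2})(1-t,X_t)$ is centered. With $c:=s_{1/2}-s_{-1/2}$, we obtain for SLSS

$$N^{3/2}\operatorname{Var}(\hat\mu_nc)=\{p\alpha\}(1-\{p\alpha\})+\kappa_p\,\mathbb E\big[\operatorname{Var}(c(X_1)\mid X_0)\big]+o(1),$$

where the expectation is about $0.197$. The leading expression is at most $0.25$ when $p$ is a multiple of 20, and at least $0.39$ for the other multiples of 10. This is the pattern reported in [3]. Those experiments used $n=1600$ and $10\le p\le200$, mostly outside the range (1), so the agreement is qualitative.

### 4.3 Smooth Costs

Let $c$ be a $C^1$ function whose derivative has compact support, so that $c=c(+\infty)-\int c'(h)s_h\,dh$. The Fourier series of $B$ converges absolutely and has no constant term. Proposition 2 and the Riemann–Lebesgue lemma, in the variable $F(h)$, therefore give for SLSS

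$$N^{3/2}\operatorname{Var}(\hat\mu_nc)=\kappa_p\iint\Lambda(h,h')c'(h)c'(h')\,dh\,dh'+o(1).$$

Along values of $p$ with $\kappa_p=0$, the variance is thus $o(N^{-3/2})$.

## 5 The Proofs

### 5.1 Proof of Lemma 2

For a symmetric function $G(x,y)$, let $W_k(G):=\sum_i\sum_{m,m'}G(Y^k_{i,m},Y^k_{i,m'})$. Let $S_k(G)$ be the sum of $G$ over ordered pairs of states lying in different blocks. Define $\tilde W_k(G)$ from the unsorted array, and put $J_k(G):=\tilde W_k(G)-W_k(G)$.

Different blocks produce their children independently. The expected counting measure of the children of block $i$ is $\sum_mP(Y^k_{i,m},\cdot)$. Since sorting preserves the sum over all pairs,

$$\mathbb ES_{k+1}(G)=\mathbb ES_k\big((P\otimes P)G\big)+\mathbb EJ_{k+1}(G).\tag{6}$$

**1.** For any array, $W(g\otimes g)=pN\hat\mu(g^2)-\frac12W[g]$. Hence $J_k(g\otimes g)=-\frac12J_k[g]$, and iterating (6) gives

$$\mathbb ES_K(f\otimes f)=N(N-p)(\mu_Kf)^2-\tfrac12\sum_{k=1}^K\mathbb EJ_k[P^{K-k}f].$$

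Adding $\mathbb EW_K(f\otimes f)$ yields $N^2\mathbb E(\hat\mu_Kf)^2$, which proves item 1.

**2.** For $z\le z'$, call a state *left* if it is $\le z$ and *right* if it is $>z'$. Let $G_{z,z'}(x,y)$ equal 1 when one of $x,y$ is left and the other is right, and 0 otherwise. We claim that

$$J_k(G_{z,z'})\ge0.\tag{7}$$

This is a rearrangement inequality of Monge type (compare [19]), and we prove it directly.

If block $i$ has $l_i$ left and $r_i$ right states, then $W(G_{z,z'})=2\sum_il_ir_i$. Call the block *mixed* when $l_ir_i>0$. The sorted array has at most one mixed block. If it has none, (7) is clear. Otherwise let $i_0$ be that block, with counts $l,r\ge1$.

Take any arrangement of the same states in $p$ blocks of size $p$. If two blocks are mixed, say blocks 1 and 2, exchange $j$ left states against $j$ right states. Their contribution to $\sum_il_ir_i$ becomes

$$(l_1+j)(r_1-j)+(l_2-j)(r_2+j),\qquad-\min(l_1,r_2)\le j\le\min(r_1,l_2).$$

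This is concave in $j$, and at either endpoint one of the two blocks is no longer mixed. So we can reduce to at most one mixed block without increasing the sum.

Exactly $i_0p-r$ states are not right, so at most $i_0-1$ blocks contain no right state. There are $(i_0-1)p+l$ left states, so at least $l$ of them lie in the mixed block. Symmetrically, this block contains at least $r$ right states. The sum is thus at least $lr$, which proves (7).

Now let $g$ be Lipschitz. Let $\chi$ be even and convex, with $\chi(0)=0$ and a locally Lipschitz derivative. Then

$$(g(x)-g(y))^2=2\iint_{z\le z'}G_{z,z'}(x,y)g'(z)g'(z')\,dz\,dz',\qquad\chi(x-y)=\iint_{z\le z'}G_{z,z'}(x,y)\chi''(z'-z)\,dz\,dz'.$$

We also write $\chi$ for the function $\chi(x-y)$. By (7), $|J_k[g]|\le\operatorname{Lip}(g)^2J_k[\mathrm{id}]$ and $J_k(\chi)\ge0$. If $g$ is monotone, sorting the states also sorts the values of $g$ or of $-g$. The case $\chi(d)=d^2$, applied to these values, gives $J_k[g]\ge0$.

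**3.** Fix an integer $r\ge1$ and take $\chi(d)=d^{2r}$. Let $w_k$ and $\tilde w_k$ be $\mathbb EW_k(\chi)$ and $\mathbb E\tilde W_k(\chi)$ divided by $N(p-1)$.

Choose uniformly a block and an ordered pair of distinct children of that block. Their parents $x,x'$ are independent and uniform in the block, so $d:=x-x'$ satisfies $\mathbb Ed^{2r}=(1-1/p)w_k$. The two innovations are independent of the parents, and each is centered because the index $j$ of each child is uniform. The children therefore differ by $d+e$, with $|e|\le C\sqrt\Delta$ and $|\mathbb E[e\mid x,x']|\le C\Delta|d|$.

By (1), $p\Delta\to0$. The binomial formula and Young's inequality give, for large $n$,

$$\mathbb E[(d+e)^{2r}\mid x,x']\le(1+C_r\Delta)d^{2r}+C_r\Delta d^{2r-2}+C_r\Delta^r\le\Big(1+\frac1{2p}\Big)d^{2r}+C_rp^{r-1}\Delta^r.$$

Hence $w_{k+1}\le\tilde w_{k+1}\le(1-\frac1{2p})w_k+C_rp^{r-1}\Delta^r$. Since $w_0=0$,

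$$w_k\le\tilde w_k\le C_r(p\Delta)^r.\tag{8}$$

For $r=1$ this gives $\mathbb EW_K[\mathrm{id}]\le CN^2/n$.

Put $\ell:=(p\Delta)^{1/2}n^{\varepsilon/10}$ and split $d^2=\chi_1(d)+\chi_2(d)$, with $\chi_2(d):=(|d|-\ell)_+^2$. Both parts are convex and nonnegative. Since $\chi_2(d)\le\ell^{2-2r}d^{2r}$, inequality (8) with $r\ge1+5/\varepsilon$ yields

$$\sum_{k=1}^n\mathbb EJ_k(\chi_2)\le\sum_{k=1}^n\mathbb E\tilde W_k(\chi_2)\le CnNp\,(p\Delta)^r\ell^{2-2r}\le CN^2/n.$$

Since $|\chi_1'|\le2\ell$, Jensen's inequality gives $(P\otimes P)\chi_1\ge\chi_1-C\ell\Delta$. Summing (6), we get

$$\sum_{k=1}^n\mathbb EJ_k(\chi_1)\le\mathbb ES_n(\chi_1)+C\ell N^2\le C\ell N^2,$$

because $\chi_1(d)\le2\ell|d|$ and $\int|x-x_0|\,\mu_n(dx)\le C$. Finally, (1) implies $p^3/n\le n^{-2\varepsilon/5}$, so both $p\ell$ and $p/n$ are at most $Cn^{-\varepsilon/10}$. $\square$

### 5.2 Proof of Lemma 3

We drop the index $k$ and assume $TV(f)=TV(g)=1$. Each $U_{i,m}$ is uniform, so $L(f)$ is centered.

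Let $\zeta_j$ be the mean of $\zeta$ on $((j-1)/p,j/p]$, and let $\tilde\zeta_j(v):=\zeta((j-1+v)/p)-\zeta_j$. Then

$$\sum_j\zeta_j=0,\qquad\sum_j\tilde\zeta_j=\zeta^*,\qquad\sum_j\|\tilde\zeta_j\|_\infty\le\sum_jTV(\tilde\zeta_j)\le C,\qquad\sum_j\zeta_j^2=p\|\zeta\|^2+\mathcal O(1).\tag{9}$$

Define $A_m(f):=\sum_if(Y_{i,m})-p\,\hat\mu f$, so that $\sum_mA_m(f)=0$. Put

$$L_1(f):=\sum_mA_m(f)\,\zeta_{\pi_1(m)},\qquad L_2(f):=\sum_if(Y_{i,1})\,\zeta^*(V_{i,1}).$$

These variables are centered. The first depends only on $\pi_1$, and the second is independent of $\pi_1$. We have

$$L(f)-L_1(f)-L_2(f)=\sum_m\sum_i\Big(f(Y_{i,m})\tilde\zeta_{\pi_1(m)}(V_{i,m})-f(Y_{i,1})\tilde\zeta_{\pi_1(m)}(V_{i,1})\Big).$$

For fixed $m$, the intervals $[Y_{i,1},Y_{i,m}]$ have disjoint interiors, and so do the intervals with endpoints $V_{i,1},V_{i,m}$. The inner sum is therefore at most $C\,TV(\tilde\zeta_{\pi_1(m)})$ in absolute value, and

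$$|L(f)-L_1(f)-L_2(f)|\le C.\tag{10}$$

**a. The first permutation.** Let $v\in((m-1)/p,m/p]$. The number of indices $i$ with $Y_{i,m}\le x$ is

$$\Big\lfloor\frac{N_k(x)}p-v\Big\rfloor+1=\frac{N_k(x)}p-v+\frac12-\psi\Big(\frac{N_k(x)}p-v\Big).$$

Multiply by $-f'(x)$ and integrate. Since $\int f'=0$ and $-\int f'N_k=N\hat\mu f$, we obtain the identity

$$A_m(f)=\hat H_f(v).$$

In particular $|A_m(f)|\le1/2$. So $|L_1(f)|+|L_2(f)|\le Cp$, and item 1 follows from (10).

With $Q:=\sum_j\zeta_j^2$, we have $\mathbb E\zeta_{\pi_1(m)}^2=Q/p$, and $\mathbb E[\zeta_{\pi_1(m)}\zeta_{\pi_1(m')}]=-Q/(p(p-1))$ for $m\ne m'$. Consequently

$$\mathbb E[L_1(f)L_1(g)]=\frac Q{p-1}\sum_mA_m(f)A_m(g)=p\|\zeta\|^2\langle\hat H_f,\hat H_g\rangle+\mathcal O(1).$$

**b. The second permutation.** We have $\mathbb E\zeta^*(V_{i,1})^2=\kappa_p(\zeta)$. The preceding calculation, with (9) applied to $\zeta^*$, gives

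$$\mathbb E[\zeta^*(V_{i,1})\zeta^*(V_{i',1})]=-\kappa_p(\zeta)/p+\mathcal O(p^{-2})\qquad(i\ne i').$$

Also $\sum_if(Y_{i,1})=p\,\hat\mu f+A_1(f)=p\,\hat\mu f+\mathcal O(1)$, and the same holds for $g$ and $fg$. Hence

$$\mathbb E[L_2(f)L_2(g)]=p\,\kappa_p(\zeta)\operatorname{Cov}_{\hat\mu}(f,g)+\mathcal O(1).$$

Both $L_1$ and $L_2$ have variance $\mathcal O(p)$. Item 2 follows from their independence, (10), and the Cauchy–Schwarz inequality. $\square$

### 5.3 Proof of Proposition 2

We write a smoothed error as a martingale plus a small remainder. A rough bound then shows that the bracket of this martingale is asymptotically deterministic, and we compute it by Fourier series.

Set $\delta:=p^{-(3+\varepsilon)/2}$ and $\eta:=\delta\log(1/\delta)$, with $p$ large. By (1),

$$\sqrt\Delta/\delta\le Cp^{-\varepsilon/2},\qquad N\eta+N\sqrt\Delta\log p=o(\sqrt p).\tag{11}$$

**a. Decomposition and rough bound.** Let

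$$D_k:=\sup_x\|N_k(x)-NF_{t_k}(x)\|_2,\qquad D^*:=\max_{1\le k\le n}\sqrt{t_k}\,D_k.$$

Then $D_k\le N$, and $D_0=o(\sqrt p)$ by (2). For a $C^1$ function $g$ of bounded variation, integration by parts gives

$$N\|\hat\mu_kg-\mathbb Eg(X_{t_k})\|_2\le D_k\,TV(g).\tag{12}$$

Fix $1\le K\le n$, and put $\tau_k:=t_K-t_k+\delta^2$ and

$$Z_K(h):=N\hat\mu_Ku^h(\delta^2,\cdot)-NF_{t_K+\delta^2}(h).$$

For $k<K$ we have $\tau_k\ge2\Delta$. Apply item 2 of Lemma 1 to every state at every step. This gives

$$Z_K(h)=\mathcal O(D_0)+M(h)+\tilde M(h)+R(h).$$

Here $M(h):=\sum_{k<K}\sqrt\Delta\,L(a^h_k)$, where $a^h_k:=a^h(\tau_k,\cdot)$ and $L$ is formed at step $k$ with $\zeta=\xi$. Likewise $\tilde M(h):=\sum_{k<K}\Delta\,L(\tilde a^h(\tau_k,\cdot))$, with $\zeta=\xi^2-1$. The term $R(h)$ collects the Taylor remainders.

Both $M$ and $\tilde M$ are sums of martingale differences. By (4), $TV(a^h_k)\le C\tau_k^{-1/2}$ and $TV(\tilde a^h(\tau_k,\cdot))\le C\tau_k^{-1}$. So Lemma 3 gives

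$$\|M(h)\|_2^2\le Cp\sum_{k<K}\frac\Delta{\tau_k}\le Cp\log p,\qquad\|\tilde M(h)\|_2^2\le Cp\sum_{k<K}\frac{\Delta^2}{\tau_k^2}\le\frac{Cp\Delta}{\delta^2}=o(p).$$

Either $t_k\ge t_K/2$ or $\tau_k\ge t_K/2$, so in both cases

$$\mathbb E\gamma_{\tau_k}(X_{t_k}-h)\le C(\tau_k/t_K)^{1/2}.\tag{13}$$

The same splitting gives $\sum_{1\le k<K}\Delta\,\tau_k^{-3/2}t_k^{-1/2}\le C/(\delta\sqrt{t_K})$. Using (12) with $g=\gamma_{\tau_k}(\cdot-h)$, and then (11), we find

$$\|R(h)\|_2\le C\sum_{k<K}\Big(\frac\Delta{\tau_k}\Big)^{3/2}\Big(N\sqrt{\tau_k/t_K}+D_k\Big)\le t_K^{-1/2}\big(o(\sqrt p)+Cp^{-\varepsilon/2}D^*\big).$$

Item 1 of Lemma 1 gives

$$Z_K(h-\eta)-\frac{CN\eta}{\sqrt{t_K}}\le N_K(h)-NF_{t_K}(h)\le Z_K(h+\eta)+\frac{CN\eta}{\sqrt{t_K}}.\tag{14}$$

All these estimates are uniform in $h$ and $K$. They imply $D^*\le C\sqrt{p\log p}+Cp^{-\varepsilon/2}D^*$, so $D^*\le C\sqrt{p\log p}$ for large $p$.

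From now on $K=n$. We have shown that

$$D_k\le C\Big(\frac{p\log p}{t_{k+1}}\Big)^{1/2}\quad(0\le k<n),\qquad\sup_h\|Z_n(h)-M(h)\|_2=o(\sqrt p).\tag{15}$$

**b. The bracket is asymptotically deterministic.** Let $m_k(h):=(\Delta/p)^{1/2}L(a^h_k)$, so that $p^{-1/2}M(h)=\sum_km_k(h)$. Define

$$H^h_k(v):=\int(a^h_k)'(x)\,\psi\big(pF_{t_k}(x)-v\big)\,dx,$$

$$\nu_k(h,h'):=\langle H^h_k,H^{h'}_k\rangle+\kappa_p\operatorname{Cov}\big(a^h_k(X_{t_k}),a^{h'}_k(X_{t_k})\big).$$

A direct calculation gives

$$\|\psi(y-\cdot)-\psi(y'-\cdot)\|^2=\{y-y'\}(1-\{y-y'\})\le|y-y'|.\tag{16}$$

Hence $\mathbb E\|\hat H_{a^h_k}-H^h_k\|\le C\tau_k^{-1/2}(D_k/p)^{1/2}$. Both functions are bounded by $C\tau_k^{-1/2}$.

By (12), replacing $\hat\mu_k$ by the law of $X_{t_k}$ in the covariance of $a^h_k$ and $a^{h'}_k$ costs at most $CD_k/(N\tau_k)$ in $L^1$. Moreover $D_k/N\le(D_k/p)^{1/2}$. Lemma 3 and (15) now give

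$$\sum_{k<n}\mathbb E\Big|\mathbb E[m_k(h)m_k(h')\mid\mathcal F_k]-\Delta\,\nu_k(h,h')\Big|\le C\Big(\frac{\log p}p\Big)^{1/4}\sum_{k<n}\frac\Delta{\tau_k\,t_{k+1}^{1/4}}\le C\frac{(\log p)^{5/4}}{p^{1/4}}.\tag{17}$$

**c. Evaluation of the bracket.** We claim that, uniformly for $h,h'$ in a compact set,

$$\sum_{k<n}\Delta\,\nu_k(h,h')=\Gamma_p(h,h')+o(1).\tag{18}$$

Constants may now depend on this compact set. By compactness, it suffices to treat sequences along which $h\to h_0$ and $h'\to h_0'$, while $pF(h)\to\theta$ and $pF(h')\to\theta'$ modulo 1.

By (4) and (13), the covariance in $\nu_k$ is at most $C\tau_k^{-1/2}$ in absolute value. For $t\in[t_k,t_{k+1})$ this is at most $C(T-t)^{-1/2}$. By dominated convergence, the covariance terms contribute $\kappa_p\Lambda(h,h')+o(1)$. It remains to sum $\Delta\langle H^h_k,H^{h'}_k\rangle$.

*i. Two bounds.* For $t_k\ge T/2$,

$$\|H^h_k\|^2\le Cp\,\tau_k^{-1/2},\qquad\|H^h_k\|\le\frac C{p\tau_k}+C.\tag{19}$$

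For the first bound, subtract $\psi(pF_{t_k}(h)-v)$ from the second factor of the integrand. This is allowed because $\int(a^h_k)'=0$. Then (16) and (4) give

$$\|H^h_k\|\le C\int|(a^h_k)'(x)|\,(p|x-h|)^{1/2}dx\le Cp^{1/2}\tau_k^{-1/4}.$$

For the second bound, the region $|x-h|>1$ contributes at most $C$. On $[h-1,h+1]$ we integrate by parts, using

$$\psi(pF_{t_k}(x)-v)=\frac1{2p\,\rho_{t_k}(x)}\,\frac d{dx}B(pF_{t_k}(x)-v)\quad\text{a.e.}$$

On this interval $1/\rho_{t_k}$ and $\rho_{t_k}'$ are bounded, and (4) gives $\|(a^h_k)'\|_\infty+\int|(a^h_k)''|\le C/\tau_k$. This proves (19).

*ii. The steps with $\tau_k>1/p$.* For these steps $\|H^h_k\|\le C$. This follows from (19) if $t_k\ge T/2$, and from $TV(a^h_k)\le C$ otherwise.

Fix $t\in(0,T)$ and let $k=\lfloor t/\Delta\rfloor$. The same integration by parts on $[h-A,h+A]$ bounds the contribution of that interval by $C_{A,t}/p$. By (4), the contribution of its complement tends to 0 as $A\to\infty$, uniformly in $p$. Thus $\|H^h_k\|\to0$. By bounded convergence in $t$, these steps contribute $o(1)$.

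*iii. The steps with $\tau_k\le1/p$.* For $s>0$ put $k=k(s):=n-\lceil s/(p^2\Delta)\rceil$. Then $p^2\tau_k\ge s$ and $p^2\tau_k\to s$. The contribution of these steps is

$$\int_0^\infty1_{\{\tau_{k(s)}\le1/p\}}\,\big\langle p^{-1}H^h_{k(s)},\,p^{-1}H^{h'}_{k(s)}\big\rangle\,ds.\tag{20}$$

By (19), the integrand is dominated by $C\min(s^{-1/2},s^{-2})$. We compute its limit for fixed $s$. The substitution $x=h+y/p$ gives

$$p^{-1}H^h_k(v)=\int p^{-2}(a^h_k)'(h+y/p)\;\psi\big(pF_{t_k}(h+y/p)-v\big)\,dy.$$

By (4) and the equation for $u^h$, we have $|\partial_tF_t|\le C$ for $t\ge T/2$. Since $p(T-t_k)\to0$, it follows that $pF_{t_k}(h+y/p)\to\theta+\rho_T(h_0)y$ modulo 1.

For the diffusion started at $x=h+y/p$, the variable $p(X_{\tau_k}-x)-\sigma(h_0)p\beta_{\tau_k}$ tends to 0 in $L^2$. Therefore

$$u^h(\tau_k,h+y/p)\to\Phi\big(-y/(\sigma(h_0)\sqrt s)\big).$$

By (4), the first three $y$-derivatives of the left side are bounded by $C_se^{-y^2/C_s}$. So the first two derivatives converge as well. Let $g_s$ be the centered normal density of variance $\sigma(h_0)^2s$. Dominated convergence and (16) give, in $L^2(I)$,

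$$p^{-1}H^h_k(v)\to-\sigma(h_0)\int g_s'(y)\,\psi\big(\theta+\rho_T(h_0)y-v\big)\,dy=-\lambda_0\sum_{j\ne0}e^{2\pi\mathrm ij(\theta-v)}e^{-2\pi^2j^2\lambda_0^2s},$$

where $\lambda_0:=\lambda(h_0)$. The last equality follows from $\psi(y)=-\sum_{j\ne0}e^{2\pi\mathrm ijy}/(2\pi\mathrm ij)$ and the Fourier transform of $g_s'$.

Put $\lambda_1:=\lambda(h_0')$. By Parseval's identity, (20) converges to

$$\lambda_0\lambda_1\sum_{j\ne0}e^{2\pi\mathrm ij(\theta-\theta')}\int_0^\infty e^{-2\pi^2j^2(\lambda_0^2+\lambda_1^2)s}ds=\frac{\lambda_0\lambda_1}{\lambda_0^2+\lambda_1^2}\sum_{j\ne0}\frac{e^{2\pi\mathrm ij(\theta-\theta')}}{2\pi^2j^2}=\frac{\lambda_0\lambda_1}{\lambda_0^2+\lambda_1^2}\,B(\theta-\theta').$$

Since $B$ is continuous, (18) is proved.

**d. Removal of the smoothing.** By (17) and (18),

$$p^{-1}\mathbb E[M(h)M(h')]=\Gamma_p(h,h')+o(1)$$

uniformly on compact sets. We have $p\eta\to0$, the function $B$ is Lipschitz, and $\lambda,\Lambda$ are continuous. Expanding the square therefore gives $\|M(h\pm\eta)-M(h)\|_2=o(\sqrt p)$. Together with (11), (14) and (15), this yields

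$$\|\mathcal E(h)-p^{-1/2}M(h)\|_2\to0\tag{21}$$

uniformly on compact sets. Item 1 follows, since $\mathbb EM(h)=0$ and $B(0)/2=1/12$.

**e. Normality.** We use the martingale central limit theorem in the following form [10, Corollary 3.1 and the remarks after it]. Suppose that the differences in a martingale array are bounded by constants tending to 0, and that the sum of their conditional variances converges in probability to a constant. Then their sum converges in law to the centered normal distribution with that variance.

Discard the steps with $\tau_k\le p^{-2-\varepsilon}$. By (17) and (19), their total variance is at most

$$o(1)+Cp\sum_{\tau_k\le p^{-2-\varepsilon}}\Delta\,\tau_k^{-1/2}\le o(1)+Cp^{-\varepsilon/2}.$$

For the other steps, item 1 of Lemma 3 and (1) give

$$|m_k(h)|\le C(p\Delta/\tau_k)^{1/2}\le Cp^{-\varepsilon/2}.$$

By (17) and (18), the theorem applies to every fixed linear combination of the remaining sums at the levels $h_1,\dots,h_d$. The Cramér–Wold theorem [13] and (21) give item 2. $\square$

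## 6 Conclusion

For Euler chains with bounded innovations, a fixed initial state and $n\ge N^{3/2+\varepsilon}$, the two schemes of [3] estimate a distribution function with variances of exact orders $N^{-1/2}$ and $N^{-3/2}$. Selection with replacement reduces SSS to $\sqrt N$ effective paths. For SLSS, each of the two permutations contributes one term to the covariance (5). The first gives the constant $1/12$, which is produced during a final time interval of order $1/N$. The second acts during the whole simulation, and its contribution disappears when the step probabilities are multiples of $1/p$. When these probabilities are rational, $p$ should therefore be a multiple of their common denominator.

The analysis does not cover Gaussian innovations, for which $TV(\xi)$ is infinite, or states of dimension greater than one. It also leaves open the exact variances when $n$ grows no faster than $N^{3/2}$.

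## References

1. N. Chopin, S.S. Singh, T. Soto and M. Vihola. On resampling schemes for particle filters with weakly informative observations. *The Annals of Statistics*, 50:3197–3222, 2022.
2. J. Du, J. Dick, Z. Pan and H. Zhu. Fixed-horizon error rates for Array-RQMC Metropolis–Hastings. arXiv:2610.36431, 2026.
3. R. El Haddad, J. El Maalouf, C. Lécot and P. L'Ecuyer. Sudoku Latin square sampling for Markov chain simulation. In *Monte Carlo and Quasi-Monte Carlo Methods, MCQMC 2018*. Springer, 2020.
4. R. El Haddad, C. Lécot and P. L'Ecuyer. Simple stratified sampling for simulating multi-dimensional Markov chains. Les Cahiers du GERAD G-2023-68, 2023.
5. R. Fakhereddine, R. El Haddad, C. Lécot and J. El Maalouf. Stratified Monte Carlo simulation of Markov chains. *Mathematics and Computers in Simulation*, 135:51–62, 2017.
6. R. Flenghi and B. Jourdain. Central limit theorem for the stratified resampling mechanism. arXiv:2308.02186, 2023.
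7. A. Friedman. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.
8. M. Gerber. Safety of particle filters: some results on the time evolution of particle filter estimates. arXiv:2503.21334, 2025.
9. M. Gerber and N. Chopin. Sequential quasi-Monte Carlo. *Journal of the Royal Statistical Society: Series B*, 77:509–579, 2015.
10. P. Hall and C.C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
11. D. Hexner and D. Levine. Noise, diffusion, and hyperuniformity. *Physical Review Letters*, 118:020601, 2017.
12. W. Hoeffding. A combinatorial central limit theorem. *The Annals of Mathematical Statistics*, 22:558–566, 1951.
13. O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
14. A. Kensler. Correlated multi-jittered sampling. Pixar Technical Memo 13-01, 2013.
15. C. Lécot and B. Tuffin. Quasi-Monte Carlo methods for estimating transient measures of discrete time Markov chains. In *Monte Carlo and Quasi-Monte Carlo Methods 2002*, pages 329–344. Springer, 2004.
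16. P. L'Ecuyer, C. Lécot and B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 56:958–975, 2008.
17. W.J. Morokoff and R.E. Caflisch. A quasi-Monte Carlo approach to particle simulation of the heat equation. *SIAM Journal on Numerical Analysis*, 30:1558–1573, 1993.
18. D. Ouyang, J. Dick and Z. Ye. Randomly shifted lattice rules for SDEs with constant diffusion: error bounds uniform in time discretization and dimension. arXiv:2611.07424, 2026.
19. U. Pferschy, R. Rudolf and G.J. Woeginger. Monge matrices make maximization manageable. *Operations Research Letters*, 16:245–254, 1994.
20. M. Stein. Large sample properties of simulations using Latin hypercube sampling. *Technometrics*, 29:143–151, 1987.
21. D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Analysis and Applications*, 8:483–509, 1990.
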